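\documentclass[11pt]{article}
\usepackage{mathptmx}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\zo}{\{0,1\}}
\newcommand{\CL}{C_\Lambda}
\newcommand{\sep}{\mathrm{sep}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Short lists with short programs:\\ the case of the lambda calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every standard machine, a list containing a program for $x$ of minimal length plus a constant can be computed from $x$ in polynomial time. We show that this fails when programs are closed $\lambda$-terms, measured by the length of Tromp's binary code. For every total computable list function and most strings of length $n$, a list that comes within a constant of the minimal length has size $2^{\Omega(n^{1/3})}$, and a list of polynomial size misses it by $\Omega(n/\log^3 n)$ bits. On the other hand, a list computable in polynomial time comes within $O(s/(\log\log s)^{1/18})$ bits of the minimal length $s$.
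\end{abstract}

\section{Introduction}

No algorithm finds a shortest program for a given string, but an efficient algorithm can narrow the search for an almost shortest one to a few candidates. This was discovered by Bauwens, Makhlin, Vereshchagin and Zimand~\cite{bmvz}. The following form is due to Teutsch~\cite{teu}, and Zimand~\cite{zim} gave it a short proof.

\begin{theorem}[\cite{teu,zim}]
\label{t:standard}
If $U$ is a standard machine, some polynomial-time algorithm maps each string $x$ to a list containing an $O(1)$-short $U$-program for $x$.
\end{theorem}

A program for $x$ is \emph{$c$-short} if it is at most $c$ bits longer than a shortest one. A machine is \emph{standard} if the programs of any other machine can be translated into its programs in polynomial time, at a cost of $O(1)$ extra bits. The usual standard machines are built for this purpose: a program consists of an interpreter followed by raw bits. Does the theorem hold in a language where the whole program is code? We ask this for the $\lambda$-calculus. Given $x$, can one compute a short list containing an almost smallest $\lambda$-term that evaluates to $x$?

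The answer is no, even with unlimited time, and even for random $x$.

\begin{theorem}
\label{t:lower}
Let $f$ be a total computable function from strings to finite lists, and let $n$ be sufficiently large. For all but a fraction $1/n$ of the strings $x\in\zo^n$, and for every $c\ge 0$, if $f(x)$ contains a $c$-short $\Lambda$-program for $x$, then
\[
(c+1)\,\log^3\bigl(n\,|f(x)|\bigr)>n .
\]
\end{theorem}

So constant overhead requires lists of size $2^{\Omega(n^{1/3})}$, and lists of polynomial size have overhead $\Omega(n/\log^3 n)$. The last bound cannot be raised to $\Omega(n)$.

\begin{theorem}
\label{t:upper}
Some polynomial-time algorithm maps each sufficiently long string $x$ to a list containing a $\Lambda$-program for $x$ of length at most $s+O\bigl(s/(\log\log s)^{1/18}\bigr)$, where $s=\CL(x)$.
\end{theorem}

Here are the definitions. The \emph{index} of an occurrence of a variable is $i$ if it is bound by the $i$-th $\lambda$ above it. In Tromp's code~\cite{tro}, an occurrence with index $i$ is written $1^i0$, an abstraction is $00$ followed by its body, and an application is $01$ followed by its two parts. We identify a term $M$ with its code and write $|M|$ for the length. Let $B_0=\lambda ab.a$ and $B_1=\lambda ab.b$. Lists are given by $[\,]=B_1$ and $[M_1,\dots,M_k]=\lambda z.\,zM_1[M_2,\dots,M_k]$. A closed term \emph{prints} $x=x_1\dots x_n$, or is a \emph{$\Lambda$-program} for $x$, if its $\beta$-normal form is $[B_{x_1},\dots,B_{x_n}]$. The least length of such a term is $\CL(x)$. Note that $\CL(x)\le 15n+6$.

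If raw input bits may be appended to the term, as in Tromp's universal machine, one gets a standard machine and Theorem~\ref{t:standard} applies. We allow no such bits. Our machine is then not optimal, since there are only $O(1.964^s)$ terms of length $s$~\cite{gl}. This alone does not explain Theorem~\ref{t:lower}: the machine $U'(pp)=U(p)$ is not optimal either, and it inherits the short lists of $U$.

The closest earlier lower bounds are in~\cite{bmvz}. For every optimal machine, lists with $c$-short programs need size $\Omega(n^2/c^2)$ infinitely often. For each fixed $c$ there is also a specially constructed standard machine that needs exponential lists, but this effect disappears when $c$ is increased by a constant. Vereshchagin~\cite{ver} proved exponential bounds for a different problem, where the list is computed from a program for $x$ rather than from $x$. To our knowledge, the question has not been considered for the $\lambda$-calculus.

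\textbf{Proof overview.} Any fragment of a $\lambda$-term can be replaced by a program that computes this fragment. So an almost shortest term cannot contain many fragments of low Kolmogorov complexity. We cut terms into pieces of about $\ell$ bits and turn the list algorithm against itself, as in the Berry paradox. An almost shortest term carries more than $7/8$ of a bit of information per bit. Therefore, among the roughly $2^\ell$ possible pieces, about $2^{7\ell/8}$ must appear in it often. A random set of $2^{7\ell/8}$ pieces avoids all of these with probability about $\exp(-2^{3\ell/4})$. This is so small that one such set meets every serious candidate in almost every list. As the lists are computable, we can find this set by search. Its members then have complexity about $7\ell/8$, which is low enough to shorten all those candidates.

For the upper bound we take the list from Theorem~\ref{t:standard} and spell each program in an alphabet of small $\lambda$-terms. We do not know the best alphabet, so the list tries all of them. The main task is to show that large terms cannot store information much more densely than small ones. This follows from the sequential nature of the $\lambda$-calculus. Terms can only be told apart by a decision tree, and a decision tree gains nothing by examining several pieces jointly.

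Several tools are classical. Block coding in a non-optimal language goes back to Chaitin~\cite{cha}. Our way of detaching a piece is a form of lambda lifting~\cite{joh}. The decision trees come from~\cite{cdr}, and Lemma~\ref{l:close} is B\"ohm's permutator argument (see~\cite[Chapter 10]{bar}).

\section{The proofs}

Logarithms are in base $2$. We fix a standard machine $U$ and write $C$ for its Kolmogorov complexity. We use two basic facts. Every partial computable function on strings, or on lists of strings, is represented on its domain by a closed term. Also, there is a closed term $E$ (Kleene's interpreter) such that $EN=_\beta M$ whenever $N$ prints the code of a closed term $M$~\cite[\S 8.1]{bar}.

\begin{definition}
A finite set $S$ of closed terms is \emph{separable} if, for some closed $Q$, the terms $QM$ with $M\in S$ print pairwise different strings. For a finite set $A$ of closed terms, $\sep(A)$ is the largest size of a separable subset.
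\end{definition}

By a case distinction on the printed string, this is equivalent to the usual requirement that the values $QM$ can be prescribed arbitrarily.

Separability can be read from the $\eta$-expanded B\"ohm tree, which we recall. A \emph{path} is a finite sequence $\pi$ of positive integers. Fix different variables $y_{\pi,j}$ for all paths $\pi$ and all $j\ge1$. For the empty path $\varepsilon$, put $M_\varepsilon=M$. Suppose that $M_\pi$ has a head normal form, and write it as
\[
\lambda y_{\pi,1}\dots y_{\pi,a}.\;v\,N_1\dots N_b .
\]
Then the \emph{label} of $M$ at $\pi$ is $(v,b-a)$, and the \emph{children} $M_{\pi1},M_{\pi2},\dots$ are $N_1,\dots,N_b,y_{\pi,a+1},y_{\pi,a+2},\dots$. If $M_\pi$ has no head normal form, $M$ has no label at $\pi$ or at its extensions. Labels are invariant under $\beta$-equality.

\begin{definition}
A finite nonempty set of closed terms is \emph{distinct} if it is a singleton, or if there is a path at which all its members have labels, these labels are not all equal, and each class of members with the same label is distinct.
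\end{definition}

\begin{theorem}[\cite{cdr,bdpr}; see {\cite[\S 10.4]{bar}}]
\label{t:sep}
A finite nonempty set of closed terms is separable if and only if it is distinct. Every finite set of closed $\beta\eta$-normal forms is separable.
\end{theorem}

Let $\nu(s)$ be the number of strings $x$ with $\CL(x)\le s$. For $u$ with $\nu(u)\ge2$, put
\[
\rho(u)=\max\Bigl\{\frac{\log\nu(v)}{v+8}\;:\;v\le u,\ \nu(v)\ge2\Bigr\}.
\]
The function $\rho$ is nondecreasing, and $0<\rho(u)\le1$. A \emph{table} is a sequence of at least two closed terms. Its length is the sum of their lengths.

\begin{lemma}
\label{l:code}
There is a polynomial-time map $\tau$ from tables and strings to closed terms with the following property. For each $u$ with $\nu(u)\ge2$ there is a table $T_u$ of length $O(u2^u)$ such that $\tau(T_u,q)$ prints $U(q)$ whenever the latter is defined, and
\[
|\tau(T_u,q)|\le |q|/\rho(u)+O(u2^u).
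\]
Hence, for each fixed such $u$, we have $\CL(x)\le C(x)/\rho(u)+O(1)$, and every closed $M$ is $\beta$-equal to a closed term of length at most $C(M)/\rho(u)+O(1)$.
\end{lemma}

\begin{proof}
Let $T=(M_0,\dots,M_{m-1})$, and let $d_1,\dots,d_k$ be the base-$m$ digits of the number with binary expansion $1q$. Put
\[
\tau(T,q)=\mathrm{Dec}\;[M_0,\dots,M_{m-1}]\;[M_{d_1},\dots,M_{d_k}].
\]
The fixed term $\mathrm{Dec}$ takes two lists of strings. It looks up each item of the second in the first, recovers $q$ from the positions, and runs $U(q)$.

Let $v$ attain the maximum in $\rho(u)$, and let $T_u$ consist of $m=\nu(v)$ terms of length at most $v$ that print different strings. A list cell costs $8$ bits, so $|\tau(T_u,q)|\le(m+k)(v+8)+O(1)$, where $k\le(|q|+1)/\log m+1$. This gives the bound. For the last assertion, apply $E$ to a shortest term that prints the code of $M$.
\end{proof}

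Each of our two theorems rests on one lemma. Call a term $M$ \emph{$\ell$-tight} if it prints a string $x$ and
\[
|M|-\CL(x)+1\le 2^{-2.1\ell}|M| .
\]

\begin{lemma}
\label{l:sample}
Suppose that an algorithm, given $\ell$, outputs a probability distribution $\mu_\ell$ on strings, as a finite list with rational weights. Then, for all large $\ell$, the $\ell$-tight terms have $\mu_\ell$-probability at most $2^{-2^{0.74\ell}}$.
\end{lemma}

\begin{lemma}
\label{l:count}
There is an integer constant $\kappa$ such that, for all large $\ell$ and all $s\ge\ell$,
\[
\log\nu(s)\le\rho(\kappa\ell^3)\,s+O(s\ell^{-1/6}).
\]
\end{lemma}

We first derive the theorems and then return to these lemmas.
\medskip

\textbf{Proof of Theorem~\ref{t:lower}.}
We may assume that no list is empty. Let $L_\ell=2^{\lceil2^{0.72\ell}\rceil}$. Define $\mu_\ell$ by choosing uniformly a length $n\in\{1,\dots,L_\ell\}$, then a string $x\in\zo^n$, and then an element of $f(x)$.

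Fix a large $n$. For $x\in\zo^n$ put $t=\log(n|f(x)|)$, and call $\ell=\lfloor1.4\log t\rfloor$ the \emph{level} of $x$. The level is large, because $t\ge\log n$. Call $x$ \emph{exceptional} if $\CL(x)\ge n/2$ and $f(x)$ contains a $c$-short program $M$ for $x$ with $(c+1)t^3\le n$. Since $2^{2.1\ell}\le t^{2.94}\le t^3/2$, in that case
\[
c+1\le 2|M|/t^3\le2^{-2.1\ell}|M|,
\]
so $M$ is $\ell$-tight. Also $t<2^{(\ell+1)/1.4}\le2^{0.72\ell}$, and so $n|f(x)|\le L_\ell$.

Thus each exceptional string of level $\ell$ contributes at least $2^{-n}L_\ell^{-2}$ to the probability of the $\ell$-tight terms. By Lemma~\ref{l:sample}, these strings form a fraction at most $L_\ell^2\,2^{-2^{0.74\ell}}\le L_\ell^{-2}$ of $\zo^n$. Only levels with $L_\ell\ge n$ occur, so the sum over all levels is $O(n^{-2})$. The strings with $\CL(x)<n/2$ add a fraction $O(2^{-n/2})$. The total is below $1/n$.~\qed
\medskip

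\textbf{Proof of Theorem~\ref{t:upper}.}
Let $f_0$ be the algorithm of Theorem~\ref{t:standard}. On an input $x$ of length $n$, output $\tau(T,q)$ for all $q\in f_0(x)$ and all tables $T$ of length at most $\log n$. The code of terms is prefix-free, so there are $O(n)$ such tables, and the time is polynomial.

Let $s=\CL(x)$, which tends to infinity with $n$. Take the largest $\ell$ such that $u=\kappa\ell^3\le\frac12\log\log s$. The table $T_u$ has length $O(\sqrt{\log s}\,\log\log s)$. This is at most $\log n$ because $s\le15n+6$, so $T_u$ is among the tables tried.

The string $x$ is determined by $s$ and its position in an enumeration of the strings with $\CL\le s$. By Lemma~\ref{l:count},
\[
C(x)\le\log\nu(s)+O(\log s)\le\rho(u)s+O(s\ell^{-1/6}).
\]
Some $q\in f_0(x)$ has $U(q)=x$ and $|q|\le C(x)+O(1)$. Since $\rho(u)$ is bounded below by a positive constant, $\tau(T_u,q)$ is a program for $x$ of length at most $s+O(s\ell^{-1/6})$. Finally, $\ell=\Theta((\log\log s)^{1/3})$.~\qed
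\medskip

We turn to Lemmas~\ref{l:sample} and~\ref{l:count}. For the first we need to know that terms can store information densely.

\begin{lemma}
\label{l:dense}
For all large $u$ we have $\rho(u)>7/8$.
\end{lemma}

\begin{proof}
Write $\underline i$ for the variable with index $i$. We define two classes of possibly open terms. The class $\mathcal M$ consists of $\underline1,\dots,\underline5$ and the applications $MN$ with $M\in\mathcal M$ and $N\in\mathcal N$. The class $\mathcal N$ consists of the members of $\mathcal M$, and of the terms obtained by putting one or more $\lambda$'s before a member of $\mathcal M$ that is not of the form $M\underline1$. All these terms are $\beta\eta$-normal. Their generating functions by length satisfy
\[
\mathcal M=V+z^2\mathcal M\mathcal N,\qquad
\mathcal N=\mathcal M+\frac{z^2}{1-z^2}(1-z^4)\mathcal M,
\]
where $V=z^2+z^3+\dots+z^6$. Hence $\mathcal M=V+W\mathcal M^2$ with $W=z^2+z^4+z^6$.

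At $z=0.545$ we have $V>0.62$ and $W>0.41$, so $4VW>1$. The equation has no real solution there, and the series $\mathcal M$ diverges. Since $0.545<2^{-7/8}$, there is $\gamma'>7/8$ such that, for infinitely many $u$, the class $\mathcal M$ has at least $2^{\gamma'u}$ members of length $u$.

For these members $M$, the terms $\lambda\lambda\lambda\lambda\lambda(M\underline2)$ are different closed $\beta\eta$-normal forms of length $u+15$. By Theorem~\ref{t:sep}, some $Q$ separates them. We can find $Q$ from $u$ by search, so by Lemma~\ref{l:code} we may replace it by a term of length $O(\log u)$. Thus $\nu(u+O(\log u))\ge2^{\gamma'u}$ for infinitely many $u$, and the lemma follows.
\end{proof}

Next we describe how to cut a closed term $M$ of length at most $s$, where $s\ge\ell$ and $\ell$ is large. Give all its binders different names, and put $D=\lceil\ell^{1/3}\rceil$. An occurrence of a variable is \emph{long} if its index exceeds $D$, and \emph{short} otherwise. Remove the long occurrences from the syntax tree. The \emph{weight} of a remaining node is the number of bits it contributes to the code: $2$ for an abstraction or an application, and $i+1$ for an occurrence with index $i$.

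As long as possible, cut off the leftmost minimal remaining subtree of weight at least $\ell$. By minimality, its weight is at most $2\ell$. These subtrees are the \emph{pieces} of $M$. What is left at the root, if anything, is one more piece, of weight less than $\ell$.

A \emph{hole} of a piece is a place below it where another piece or a long occurrence is attached. The \emph{interface} of the hole is the list of variables that are bound in the piece and occur in the subterm of $M$ at that hole. All lists of variables are ordered from the outermost binder inwards. The \emph{pattern} of a piece consists of its code, with a symbol for each hole, and of the interfaces. Formally, a pattern is any term with indices at most $D$ and weight at most $2\ell$, in which some leaves are holes and each hole is marked with a subset of the $\lambda$'s above it. A pattern has at most $\ell$ inner nodes and at most $\ell+1$ holes.

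Let $P$ be a pattern of weight $w$ with $e$ holes and interfaces $\vec y_1,\dots,\vec y_e$. Let $v_1,\dots,v_r$ be its free variables, so $r\le D$. Define the closed term
\[
F_P=\lambda h_1\dots h_e\,v_1\dots v_r.\;P[h_1\vec y_1,\dots,h_e\vec y_e],
\]
where the brackets denote filling the holes. If a piece with pattern $P$ has the subterms $N_1,\dots,N_e$ at its holes, then
\begin{equation}
\label{e:lift}
P[N_1,\dots,N_e]\;=_\beta\;F_P\,(\lambda\vec y_1.N_1)\cdots(\lambda\vec y_e.N_e)\;v_1\cdots v_r .
\end{equation}
The \emph{width} of $P$ is $e$ plus the sum of the sizes of its interfaces. The \emph{cost} of $P$ is $w+2r+\sum(i+3)$. Here the sum is over all pairs of a hole and a variable in its interface, and $i$ is the index that this variable has at this hole.

\begin{lemma}
\label{l:pieces}
The pieces of $M$ have the following properties.
\begin{enumerate}
\item There are at most $2s/\ell$ pieces and at most $2s/D$ holes. The sum of $\log i$ over the indices $i$ of the long occurrences is $O(s\log D/D)$.
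\item The total width is $O(s\ell^{-1/6})$, and the total cost is at most $s+O(s\ell^{-1/6})$.
\item Any set of pieces can be rewritten simultaneously by~\eqref{e:lift}. No occurrence outside these pieces gets a larger index, and the new arguments $v_j$ have indices at most $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Every piece, except possibly the one at the root, takes at least $\ell$ bits of $M$. Every long occurrence takes more than $D$ bits. Also, $\log i\le i\log D/D$ for $i>D$.

(2) For each hole and each variable in its interface, choose an occurrence of that variable in the subterm at the hole. Different pairs give different occurrences, because an occurrence determines its binder, the piece of the binder, and the hole of that piece under which it lies. The index of the chosen occurrence is at least the index $i$ of the variable at the hole.

An interface of size $j$ therefore accounts for at least $1+\dots+j\ge j^2/2$ bits of $M$. So $\sum j^2\le2s$, and by the Cauchy--Schwarz inequality $\sum j\le2s/\sqrt D$. This bounds the total width.

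For the cost, the pairs with $i>D$ have chosen long occurrences. Their indices and the weights of all pieces thus add up to at most $s$. A pair with $i\le D$ can only belong to a hole where a piece is attached, and these indices add up to at most $D^2$ per hole. What remains is at most $2D$ per piece plus three times the total width. The total cost is at most $s+O(sD^2/\ell+s/\sqrt D)$.

(3) The two sides of~\eqref{e:lift} have the same free variables, so we can rewrite from the leaves upwards. Afterwards, the $\lambda$'s above any occurrence outside the rewritten pieces are copies of a subsequence of the $\lambda$'s that were above it, including its binder. The same holds for an argument $v_j$, compared with a short occurrence of $v_j$ in its piece.
\end{proof}

\textbf{Proof of Lemma~\ref{l:sample}.}
By Lemma~\ref{l:dense}, we can fix $u$ with $\gamma=\rho(u)>7/8$. We use Lemma~\ref{l:code} with this $u$. All $o(\cdot)$ terms refer to $\ell\to\infty$ and are uniform in $M$.

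Call a pattern \emph{narrow} if its weight is at least $\ell$ and its width is at most $\ell^{0.9}$. A narrow pattern of weight $w$ is determined by $w$ bits of code and $O(\ell^{0.9}\log\ell)$ bits for the positions of the holes and the interfaces. So there are at most $2^{w+o(\ell)}$ of them. A narrow pattern is \emph{frequent} in a closed term $M$ if at least $2^{-2.1\ell}|M|$ pieces of $M$ have this pattern. The term is \emph{rich} if, for some $w$, more than $2^{7w/8}$ patterns of weight $w$ are frequent in it. Given $\ell$, all these properties are decidable.

\emph{Step 1: every $\ell$-tight term is rich.} Let $M$ be $\ell$-tight, let it print $x$, and put $s=|M|$. Tightness implies $s\ge2^{2.1\ell}$. By Lemma~\ref{l:pieces}(2), at most $1+O(s\ell^{-1/6-0.9})=o(s/\ell)$ pieces are not narrow. At most $2^{2\ell+o(\ell)}2^{-2.1\ell}s=o(s/\ell)$ pieces are narrow but not frequent.

Suppose that $M$ is not rich. To describe it, we first give $\ell$ and a dictionary with the codes of the frequent patterns, including the hole symbols. This takes $O(\ell^22^{7\ell/4})=o(s)$ bits. We then list the pieces and the long occurrences in preorder, as follows.
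\begin{itemize}
\item A frequent piece of weight $w$ is given by $w$ and its position in the dictionary, in $7w/8+O(\log\ell)$ bits.
\item Any other piece is written out, in $O(\ell)$ bits.
\item A long occurrence with index $i$ takes $O(\log i)$ bits.
\end{itemize}
By Lemma~\ref{l:pieces}(1), $C(M)\le(7/8+o(1))s$. The same bound holds for $C(x)$. Hence $\CL(x)\le(7/(8\gamma)+o(1))s$, which contradicts tightness.

\emph{Step 2: a small computable set of patterns meets almost all rich terms.} For each $w\in[\ell,2\ell]$, draw $\lceil2^{7w/8}\rceil$ narrow patterns of weight $w$ uniformly and independently. Let $\mathcal B$ be the set of all patterns drawn. Say that a term \emph{escapes} if it is rich and none of its frequent patterns is in $\mathcal B$. A fixed term that is rich at weight $w$ escapes with probability at most
\[
\exp\bigl(-2^{7w/8}\cdot2^{7w/8}/2^{w+o(\ell)}\bigr)\le\exp\bigl(-2^{3\ell/4-o(\ell)}\bigr)\le2^{-2^{0.74\ell}}.
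\]
Fix the first outcome $\mathcal B$ that minimizes the $\mu_\ell$-probability of the escaping terms. This probability is at most $2^{-2^{0.74\ell}}$, and $\mathcal B$ is computable from $\ell$.

\emph{Step 3: every $\ell$-tight term escapes.} A pattern $P\in\mathcal B$ of weight $w$ is determined by $\ell$, $w$ and its position among the patterns drawn for $w$. So $C(F_P)\le7w/8+O(\log\ell)$. By Lemma~\ref{l:code}, $F_P$ is $\beta$-equal to a closed term $F'_P$ of length at most $7w/(8\gamma)+O(\log\ell)$.

Suppose that $P$ is frequent in a program $M$. Rewrite all pieces with pattern $P$ by~\eqref{e:lift}, with $F'_P$ in place of $F_P$. By Lemma~\ref{l:pieces}(3), the rest of the term does not grow, and the $w$ bits of each such piece are replaced by at most
\[
|F'_P|+2\ell^{0.9}+D(D+3)\le w-1
\]
bits. The new term prints the same string and is shorter by at least $2^{-2.1\ell}|M|$ bits. So $M$ is not $\ell$-tight. Together with Step~1, this shows that all $\ell$-tight terms escape, and Step~2 gives the bound.~\qed
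\medskip

For Lemma~\ref{l:count} we need two consequences of Theorem~\ref{t:sep}.

\begin{lemma}
\label{l:product}
Let $Q$ be a closed term and let $A_1,\dots,A_k$ be finite nonempty sets of closed terms. The terms $QM_1\dots M_k$ with $M_i\in A_i$ print at most $\prod_i\sep(A_i)$ different strings.
\end{lemma}

\begin{proof}
Choose one tuple for each printed string, and represent it by $\lambda z.zM_1\dots M_k$. These terms are separated by $\lambda t.tQ$. So it is enough to show, for all choices of the $A_i$, that a distinct set $S$ of such tuples has $|S|\le\prod_i\sep(A_i)$. We use induction on $|S|$. The case $|S|=1$ is clear.

Otherwise, take a path that splits $S$ into distinct classes. All tuples have the same labels at the root and at paths that start with a number greater than $k$. So the path is $i\pi$ with $i\le k$. Up to a fixed renaming of variables, the label there is the label of $M_i$ at $\pi$. For each such label $\xi$ occurring in $S$, let $S^\xi$ be its class, and let $A_i^\xi$ consist of the members of $A_i$ with label $\xi$ at $\pi$. By induction,
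\[
|S^\xi|\le\sep(A_i^\xi)\prod_{j\ne i}\sep(A_j).
\]
If we choose a distinct subset of each $A_i^\xi$, their union is distinct, as the path $\pi$ shows. Hence $\sum_\xi\sep(A_i^\xi)\le\sep(A_i)$. Summing over $\xi$ completes the induction.
\end{proof}

\begin{lemma}
\label{l:close}
If $S$ is separable and $e\ge0$, there are closed terms $Q,H_1,\dots,H_e$ such that the terms $Q(MH_1\dots H_e)$, $M\in S$, print pairwise different strings.
\end{lemma}

\begin{proof}
By iteration it is enough to treat $e=1$, and we may assume $|S|\ge2$. Fix the splittings which show that $S$ is distinct. Consider the finitely many pairs $(M,\pi)$ where $\pi$ is a prefix of a path used to split a set containing $M$. Choose $m$ more than twice as large as all entries of these paths and all numbers $a,b$ in the corresponding head normal forms. Let $H=\lambda z_1\dots z_mz.\,zz_1\dots z_m$.

A closed head normal form begins with a $\lambda$. To pass from $M$ to $MH$, we delete this $\lambda$ and substitute $H$ for its variable, which we call $y$. The deletion renumbers the variables $y_{\varepsilon,j}$ and shifts the label at the root, in the same way for all $M$. The substitution preserves the shape of a head normal form whose head is not $y$. It turns $\lambda y_{\pi,1}\dots y_{\pi,a}.\,yN_1\dots N_b$ into
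\[
\lambda y_{\pi,1}\dots y_{\pi,j}.\;y_{\pi,j}\,N'_1\dots N'_b\;y_{\pi,a+1}\dots y_{\pi,j-1},\qquad j=m+1-(b-a),
\]
where the primes denote the substitution. In both cases, the first $m$ children are the old children with $H$ substituted for $y$.

By induction along the paths, all labels under consideration remain defined. A label $(y,d)$ at $\pi$ becomes $(y_{\pi,m+1-d},\,d-1)$, and the other labels stay the same. Since $m+1-d>m/2$, the new head is not the head of any old label under consideration at $\pi$. So labels change injectively. The same splittings show that the terms $MH$ are pairwise different and form a distinct set, which is separable by Theorem~\ref{t:sep}.
\end{proof}

\textbf{Proof of Lemma~\ref{l:count}.}
Let $A_{e,u}$ be the set of terms $F_P$ for the patterns $P$ with $e$ holes and cost $u$. It is computable from $\ell,e,u$. If it is nonempty, then $e\le\ell+1$ and $u=O(\ell^3)$, and it has $2^{O(\ell^2)}$ members. We claim that, for a suitable constant $\kappa$,
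\begin{equation}
\label{e:sep}
\log\sep(A_{e,u})\le\rho(\kappa\ell^3)\,u+O((e+1)\log\ell).
\end{equation}

Let $g=\lfloor\log\sep(A_{e,u})\rfloor$. Given $\ell,e,u,g$, search for $2^g$ members $F_P$ of $A_{e,u}$ and closed terms $Q,H_1,\dots,H_e$ such that the terms $Q(F_PH_1\dots H_e)$ print different strings. The search succeeds by Lemma~\ref{l:close}. Each of $Q,H_1,\dots,H_e$ thus has complexity $O(\log\ell)$. By Lemma~\ref{l:code}, we may replace each of them by a $\beta$-equal closed term of length $O(\log\ell)$. The terms
\[
Q\,\bigl(\lambda v_1\dots v_r.\;P[H_1\vec y_1,\dots,H_e\vec y_e]\bigr)
\]
then print $2^g$ different strings. By the definition of cost, their length is at most $u'=u+O((e+1)\log\ell)$. Choose $\kappa$ so that always $u'\le\kappa\ell^3$. Then $g\le\log\nu(u')\le\rho(\kappa\ell^3)(u'+8)$, which proves~\eqref{e:sep}.

Now let $M$ be a closed term of length at most $s$, and let $P_1,\dots,P_k$ be the patterns of its pieces in preorder. Rewrite all pieces by~\eqref{e:lift}, and replace $F_{P_i}$ by a new variable $f_i$. Call the resulting term $G$. Then
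\[
M=_\beta(\lambda f_1\dots f_k.G)\,F_{P_1}\dots F_{P_k}.
\]
The \emph{skeleton} of $M$ is $G$ together with the number of holes $e_i$ and the cost $u_i$ of each $P_i$.

We count the skeletons using Lemma~\ref{l:pieces}. For each piece, the numbers $e_i,u_i$ and the indices of its arguments $v_j$ take $O(D\log\ell)$ bits. For each hole, we give the size of its interface in unary, and say whether it holds a piece or a long occurrence. For each long occurrence, we give its index in $G$, which is at most its old index. This determines the skeleton and takes $O(s\ell^{-1/6})$ bits in all. So there are $2^{O(s\ell^{-1/6})}$ skeletons.

Fix a skeleton. By Lemma~\ref{l:product}, inequality~\eqref{e:sep} and Lemma~\ref{l:pieces}, the logarithm of the number of strings printed by terms with this skeleton is at most
\[
\sum_i\log\sep(A_{e_i,u_i})\le\rho(\kappa\ell^3)\sum_iu_i+O\Bigl(\frac{s\log\ell}{D}\Bigr)\le\rho(\kappa\ell^3)\,s+O(s\ell^{-1/6}).
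\]
Summing over all skeletons gives the lemma.~\qed
\medskip

\textbf{Note.} Theorem~\ref{t:lower} needs the algorithm to halt with a complete list. If the list may be enumerated without a signal that it is finished, $O(n)$ entries suffice: run all terms in parallel and output each program for $x$ that is shorter than the previous ones, starting from the normal form.

The exponents $3$ and $1/18$ are not optimized. We do not know where between $n/\log^3n$ and $n/(\log\log n)^{1/18}$ the best worst-case overhead of polynomial lists lies. We also leave open the corresponding question for combinatory logic. Step~2 above needs programs to carry more than half of the information that their syntax could hold, and we have verified this (Lemma~\ref{l:dense}) only for $\lambda$-terms in the binary code.

\end{document}
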